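# Minimax rates for row-sketched quantile regression

Claude

*Autonomous unpublished manuscript*

A row sketch replaces $n$ observations by $s$ linear combinations of them. We determine, up to logarithmic factors, how accurately a conditional quantile can be estimated when the sketch mixes the observations instead of copying them. If all leverages of the sketch are at most $\ell<1$, the minimax rate over sketches and estimators is $s^{-1/(2k)}$, where $k$ is the smallest odd integer with $k\ge 1/\ell$. Any fixed amount of mixing therefore slows the rate from $s^{-1/2}$ to $s^{-1/6}$ or worse. Alternating sums of $k$ observations attain the optimal rate. A Gaussian sketch allows at best a logarithmic rate, even when $s=0.99n$.

**KEYWORDS**
leverage, linear quantile regression, minimax lower bound, pooled data, sketching

## 1 | INTRODUCTION

The regression quantiles of Koenker and Bassett (1978) describe features of a response that its conditional mean does not capture, and their cost on large data sets makes compression attractive. Zhou et al. (2021) compressed the predictors of a quantile ridge regression by a random matrix, using Gaussian projection and subsampling as examples. They closed by proposing the study of sketches that compress the observations, and suggested that the theory might be similar. For least squares, such row sketches are well understood (Pilanci & Wainwright, 2016; Wang et al., 2018). Sketches that mix the rows give the same rate $s^{-1/2}$ as subsampling, and they have been advocated because they avoid releasing individual records (Zhou et al., 2009).

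In this work, we ask how much information about a conditional quantile survives mixing. We measure mixing by the leverages of the sketch, which are the squared multiple correlations between the individual responses and the released combinations. Optimizing over both the sketch and the estimator gives the following rates, up to logarithmic factors.

| Bound $\ell$ on the leverages | None | $[1/3,1)$ | $[1/5,1/3)$ | $[1/7,1/5)$ | $\cdots$ |
|---|---|---|---|---|---|
| Minimax rate | $s^{-1/2}$ | $s^{-1/6}$ | $s^{-1/10}$ | $s^{-1/14}$ | $\cdots$ |

The lower bound holds however large $n$ is, and it holds even if the sketch is designed after seeing the predictors.

The closest earlier work concerns estimation from sums over disjoint groups. Linton and Whang (2002), Meister (2007) and Duval and Kappus (2017) take roots of an empirical characteristic function, under conditions that keep the true one away from zero. Our upper bound adapts their idea, using alternating signs to make the root unique without such a condition. That ordinary convolution roots need not be unique is classical (Feller, 1971, chapter XV). Oscillating alternatives are standard in deconvolution (Fan, 1991), where quantiles were studied by Hall and Lahiri (2008). In all these problems the observation scheme is fixed and yields independent data. Our main contribution is a lower bound for arbitrary matrices, whose combinations may overlap in any way.

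In the sketching literature, Yang et al. (2014) and Li et al. (2020) reduce quantile regression by sampling rows. Li et al. (2021) prove lower bounds for oblivious $\ell_1$ embeddings, which do not restrict general estimators. Lee and Ng (2022) show that random mixing makes least squares errors behave as if they were homoscedastic. The entropy inequality of Zamir and Feder (1993) covers every matrix and yields the first entry of the table (see Remark 1). To our knowledge, the other entries are new.

## 2 | ROW SKETCHING METHOD

Let $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,y)$, collected in $\mathbf X$ and $\mathbf y$, where
$$y=\mathbf x^\top\boldsymbol\beta_0+\epsilon,\qquad P(\epsilon\le0\mid\mathbf x)=\tau\in(0,1).$$
We fix the distribution of $\mathbf x\in\mathbb R^p$. Its first coordinate equals one, $\|\mathbf x\|\le K$, and $\boldsymbol\Sigma=E[\mathbf x\mathbf x^\top]$ is nonsingular. Here $K\ge1$ is any constant that is sufficiently large in terms of $\tau$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

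**Assumption (A).** The conditional density of $\epsilon$ given $\mathbf x$ is at most $K$ everywhere and at least $1/K$ on $[-1,1]$.

**Assumption (B).** $\|\boldsymbol\beta_0\|\le K$ and $E|\epsilon|\le K$.

A sketch is an $n\times s$ matrix $\mathbf S$, which may depend on $\mathbf X$ and on randomness independent of the data. An estimator is any function of $(\mathbf X,\mathbf S,\mathbf S^\top\mathbf y)$. This includes quantile regression on the sketched rows, with any penalty.

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf S$. The *leverages* are $\ell_i=P_{ii}$, and they satisfy $\sum_i\ell_i\le s$. For independent responses of unit variance, the best affine reconstruction of $y_i$ from $\mathbf S^\top\mathbf y$ has mean squared error $1-\ell_i$.

For $\ell\in(0,1)$ and an integer $N\ge0$, define
$$\mathcal R_n(s,\ell,N)=\inf_{\mathbf S}\ \inf_{\tilde{\boldsymbol\beta}}\ \sup_{\mathcal P}\ E\|\boldsymbol\Sigma^{1/2}(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)\|,$$
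where $\mathbf S$ ranges over sketches for which, almost surely, at most $N$ leverages exceed $\ell$. Thus $N$ observations are exempt from mixing, and the table corresponds to $N=0$.

Below, $c$ and $C$ are positive constants that may change between appearances and never depend on $n$, $s$ or $N$. We write TV for total variation distance, KL for Kullback–Leibler divergence, and $\phi,\Phi$ for the standard normal density and distribution function.

**Theorem 1.** *Fix $\ell\in(0,1)$ and let $k\ge3$ be the smallest odd integer with $k\ge1/\ell$. For all $n\ge s\ge C$ and $0\le N\le s$,*
$$\frac{c\,(\log s)^{-7}}{\sqrt{N+s^{1/k}}}\ \le\ \mathcal R_n(s,\ell,N)\ \le\ \frac{C(\log s)^{3/2}}{\sqrt{N+s^{1/k}}}.$$
*The upper bound is attained by a deterministic sketch and an estimator that uses only $(\mathbf S^\top\mathbf X,\mathbf S^\top\mathbf y)$.*

In other words, $s$ mixed rows are worth about $s^{1/k}$ raw observations. The proof rests on five lemmas. The first constructs the estimator.

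**Lemma 1.** Fix an odd $j\ge1$ and let $m\ge2$. From $m$ independent copies of $\sum_{i=1}^j(-1)^{i-1}(\mathbf x_i,y_i)$ one can construct $\tilde{\boldsymbol\beta}$ with
$$\sup_{\mathcal P}E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\le Cm^{-1/(2j)}(\log m)^{3/2}.$$

*Proof of Lemma 1.* If $\psi$ is the characteristic function of $(\mathbf x,y)$, that of the alternating sum is $\Psi=|\psi|^{j-1}\psi$. The map $u\mapsto|u|^{j-1}u$ is a bijection of $\mathbb C$. We may therefore define $\hat\psi$ by $|\hat\psi|^{j-1}\hat\psi=\hat\Psi$, where $\hat\Psi$ is the empirical characteristic function of the $m$ sums. For complex $u,v$,
$$\begin{aligned}
\mathrm{Re}\big[(|u|^{j-1}u-|v|^{j-1}v)\overline{(u-v)}\big]
&=\tfrac12(|u|^{j-1}+|v|^{j-1})|u-v|^2+\tfrac12(|u|^{j-1}-|v|^{j-1})(|u|^2-|v|^2)\\
&\ge2^{-j}|u-v|^{j+1}.
\end{aligned}$$
It follows that, at every argument,
$$|\hat\psi-\psi|\le2|\hat\Psi-\Psi|^{1/j}.\tag{1}$$

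Consider $\mathbf h(\boldsymbol\beta)=E[\mathbf x(I\{y\le\mathbf x^\top\boldsymbol\beta\}-\tau)]$ on the ball $\|\boldsymbol\beta\|\le K$. Let $F(\cdot|\mathbf x)$ be the conditional distribution function of $\epsilon$, and put $v=\mathbf x^\top(\boldsymbol\beta-\boldsymbol\beta_0)$. Since $|v|\le2K^2$, Assumption (A) gives $v\{F(v|\mathbf x)-\tau\}\ge v^2/(2K^3)$ and $|F(v|\mathbf x)-\tau|\le K|v|$. Taking expectations,
$$c\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\|\mathbf h(\boldsymbol\beta)\|\le C\|\boldsymbol\beta-\boldsymbol\beta_0\|.\tag{2}$$

To estimate $\mathbf h$, let
$$\eta(r)=\frac12-\tau-\frac1\pi\int_{1/m}^m\frac{\sin(tr)}t\,dt.$$
The Dirichlet integral shows that, for $r\ne0$,
$$|\eta(r)-I\{r\le0\}+\tau|\le|r|/m+C\min\{1,(m|r|)^{-1}\}.$$
The residual $r=y-\mathbf x^\top\boldsymbol\beta$ has bounded density and bounded first moment, so the right side has expectation at most $C(\log m)/m$.

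On $[-K,K]$, the identity function agrees with a triangular wave, whose Fourier series converges absolutely. Multiplying that series by the formula for $\eta$, we obtain a known complex measure $\nu$ on $\mathbb R^2$, of total variation at most $C\log m$, such that
$$x^{(l)}\eta(y-\mathbf x^\top\boldsymbol\beta)=\int\exp\{\mathrm iwx^{(l)}+\mathrm it(y-\mathbf x^\top\boldsymbol\beta)\}\,\nu(dw,dt)$$
for every coordinate $x^{(l)}$ of $\mathbf x$. With $\mathbf e_l$ the $l$th unit vector, define
$$\hat h_l(\boldsymbol\beta)=\mathrm{Re}\int\hat\psi(w\mathbf e_l-t\boldsymbol\beta,\,t)\,\nu(dw,dt).$$
Let $\mathcal G$ be a $1/m$-net of the ball with at most $(Cm)^p$ points, and let $\tilde{\boldsymbol\beta}$ minimize $\|\hat{\mathbf h}\|$ over $\mathcal G$.

For each fixed $(w,t)$, Hoeffding's inequality and a union bound give
$$E\max_{\boldsymbol\beta\in\mathcal G}|(\hat\Psi-\Psi)(w\mathbf e_l-t\boldsymbol\beta,t)|\le C\sqrt{(\log m)/m}.$$
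By (1), Jensen's inequality and integration against $|\nu|$, the variable $\Delta=\max_{\mathcal G}\|\hat{\mathbf h}-\mathbf h\|$ satisfies
$$E\Delta\le C(\log m)\{(\log m)/m\}^{1/(2j)}.$$
Comparing $\tilde{\boldsymbol\beta}$ with the net point nearest to $\boldsymbol\beta_0$ and using (2), we get $c\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\le C/m+2\Delta$. □

For the lower bound we use two nearly normal distributions that are mirror images. Put $z=\Phi^{-1}(\tau)$. Call $\omega>1$ *admissible* if $\sin(z\sqrt{\omega^2-1})=0$. Every interval $[t,2t]$ with $t\ge C$ contains an admissible value.

Given such an $\omega$, $q\in(0,1]$, $a\in(0,1/2]$ and a sign $\sigma=\pm$, let $\xi^\sigma$ have density $\phi(u)\{1+\sigma qa\sin(\omega u)\}$. Its second moment is one and its mean is $\sigma\mu$, where $\mu=qa\omega e^{-\omega^2/2}$. With $Z$ an independent standard normal variable, set
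$$Y^\sigma=\gamma(\xi^\sigma-\sigma\mu)+Z/\omega,\qquad\gamma=\sqrt{1-\omega^{-2}}.\tag{3}$$

**Lemma 2.** For admissible $\omega\ge C$, the $\tau$th quantiles $z^\pm$ of $Y^\pm$ satisfy $|z^+-z^-|\ge cqa/\omega$. The model in which $y$ is independent of $\mathbf x$ and distributed as $Y^\sigma$ belongs to $\mathcal P$, with $\boldsymbol\beta_0=z^\sigma\mathbf e_1$.

*Proof of Lemma 2.* For a standard normal $\xi$, the conditional distribution of $\xi$ given $\gamma\xi+Z/\omega=w$ is $N(\gamma w,\omega^{-2})$. Hence $Y^\sigma+\sigma\gamma\mu$ has density
$$\phi(w)\{1+\sigma qae^{-1/2}\sin(\gamma\omega w)\}.\tag{4}$$
Two integrations by parts give
$$\int_{-\infty}^z\phi(w)\sin(\gamma\omega w)\,dw=-\frac{\phi(z)\cos(\gamma\omega z)}{\gamma\omega}+O(\omega^{-2}),$$
and admissibility means that $|\cos(\gamma\omega z)|=1$. At $z$, the two distribution functions of (4) thus lie on opposite sides of $\tau$, each at distance at least $cqa/\omega$. The densities are at most one, so their quantiles differ by at least $cqa/\omega$. The shifts $\pm\gamma\mu$ are negligible against $qa/\omega$ for large $\omega$.

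Finally, (4) lies between $\phi/2$ and $3\phi/2$. This bounds $|z^\sigma|$ in terms of $\tau$ and gives (A) and (B) for large $K$. □

Let $\boldsymbol\zeta^\sigma$ have independent coordinates with density $\phi(u)\{1+\sigma a\sin(\omega u)\}$. For a matrix $\mathbf B$ with $\|\mathbf B\|_{op}\le1$, let $\mathcal L^\sigma(\mathbf B)$ be the distribution of $\mathbf B\boldsymbol\zeta^\sigma$ plus an independent $N(\mathbf 0,\mathbf I-\mathbf B\mathbf B^\top)$ vector. The next lemma is a form of the comparison of linear normal experiments (Hansen & Torgersen, 1974).

**Lemma 3.** If $\mathbf B^\top\mathbf B\preceq\mathbf M\preceq\mathbf I$, then
$$\mathrm{TV}\{\mathcal L^+(\mathbf B),\mathcal L^-(\mathbf B)\}\le\mathrm{TV}\{\mathcal L^+(\mathbf M^{1/2}),\mathcal L^-(\mathbf M^{1/2})\}.$$

*Proof of Lemma 3.* Since $\|\mathbf B\mathbf u\|\le\|\mathbf M^{1/2}\mathbf u\|$ for all $\mathbf u$, we can write $\mathbf B=\mathbf Q\mathbf M^{1/2}$ with $\|\mathbf Q\|_{op}\le1$. Take $\mathbf W\sim\mathcal L^\sigma(\mathbf M^{1/2})$ and add an independent $N(\mathbf 0,\mathbf I-\mathbf Q\mathbf Q^\top)$ vector to $\mathbf Q\mathbf W$. Given $\boldsymbol\zeta^\sigma$, the result is normal with mean $\mathbf B\boldsymbol\zeta^\sigma$ and covariance
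$$\mathbf Q(\mathbf I-\mathbf M)\mathbf Q^\top+\mathbf I-\mathbf Q\mathbf Q^\top=\mathbf I-\mathbf B\mathbf B^\top.$$
This transformation does not depend on $\sigma$, so it cannot increase TV. □

Odd integers enter through the following calculation.

**Lemma 4.** Let $\mathbf 0\preceq\mathbf M\preceq\mathbf I$ have order at most $b$, where $ab\le1/2$. Let $j$ be odd and $\delta>0$. Suppose that $\|\mathbf M_{JJ}\|_{op}\le1-\delta$ for every index set $J$ of odd size less than $j$. Then
$$\mathrm{KL}\{\mathcal L^+(\mathbf M^{1/2}),\mathcal L^-(\mathbf M^{1/2})\}\le64(ab)^{2j}+16e^{-\delta\omega^2}.$$
The first term can be omitted when the order of $\mathbf M$ is less than $j$.

*Proof of Lemma 4.* Let $\boldsymbol\zeta,\mathbf Z$ be independent standard normal vectors and $\mathbf W=\mathbf M^{1/2}\boldsymbol\zeta+(\mathbf I-\mathbf M)^{1/2}\mathbf Z$. Then $\mathbf W$ is standard normal, and $\boldsymbol\zeta$ given $\mathbf W$ is normal with covariance $\mathbf I-\mathbf M$. The density of $\mathcal L^\sigma(\mathbf M^{1/2})$ relative to the standard normal distribution is
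$$\Lambda^\sigma=E\Big[\prod_i\{1+\sigma a\sin(\omega\zeta_i)\}\,\Big|\,\mathbf W\Big]=\sum_J(\sigma a)^{|J|}g_J,\qquad g_J=E\Big[\prod_{i\in J}\sin(\omega\zeta_i)\,\Big|\,\mathbf W\Big].$$
We have $\Lambda^\sigma\ge1-ab\ge1/2$ and $|g_J|\le1$. Expanding the sines into exponentials also gives
$$|g_J|\le\max_{\mathbf u\in\{-1,1\}^J}\exp\{-\omega^2\mathbf u^\top(\mathbf I-\mathbf M_{JJ})\mathbf u/2\},$$
which is at most $e^{-\delta\omega^2/2}$ when $|J|$ is odd and less than $j$.

Sets of even size cancel in $\Lambda^+-\Lambda^-$. Since $\sum_{|J|\ge t}a^{|J|}\le2(ab)^t$,
$$|\Lambda^+-\Lambda^-|\le4(ab)^j+2e^{-\delta\omega^2/2},$$
and the first term is absent if there are no sets of size $j$. The claim follows from $\mathrm{KL}\le E[(\Lambda^+-\Lambda^-)^2/\Lambda^-]$. □

Lemma 4 handles small blocks. We now show that every projection nearly splits into small blocks after random thinning. The norm estimate follows the random restriction method of Bourgain and Tzafriri (1987) and Tropp (2008).

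**Lemma 5.** Let $s\ge3$, $L=\log s$, $\theta\in(0,1)$ and $q=\theta^2/20$. Let $\mathbf P$ be an orthogonal projection of rank at most $s$, and let $\mathcal I$ be a set of at most $s^4$ indices. Form $T$ by keeping each index of $\mathcal I$ independently with probability $q$. With probability at least $0.9-1/s$, $T$ has a partition into blocks $G$ such that:

(i) every block has at most $5L$ elements;

(ii) at most $s/\theta^2$ blocks have more than one element;

(iii) $\|\mathbf P_{TT}-\bigoplus_G\mathbf P_{GG}\|_{op}\le340L\theta$.

*Proof of Lemma 5.* Join distinct $i,j\in\mathcal I$ when $|P_{ij}|\ge\theta$, and take as blocks the components of the graph induced on $T$. Because $\sum_jP_{ij}^2=P_{ii}$, vertex $i$ has degree at most $P_{ii}/\theta^2\le\theta^{-2}$. Summing the degrees proves (ii).

By counting rooted plane spanning trees, each vertex lies in at most $(4/\theta^2)^t$ connected sets of size $t$. For $t=\lceil5L\rceil$, the probability that $T$ contains such a set is at most $s^45^{-t}\le1/s$. This gives (i).

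For (iii), let $\mathbf H$ be the matrix on $\mathcal I$ with entries $H_{ij}=P_{ij}I\{i\ne j,\ |P_{ij}|<\theta\}$. The off-diagonal part of $\mathbf P_{\mathcal I\mathcal I}$ has norm at most one, and the entries deleted from it have absolute row sums at most $1/\theta$. Thus $\|\mathbf H\|_{op}\le2/\theta$. The columns of $\mathbf H$ have length at most one. The matrix in (iii) equals $\mathbf H_{TT}-\bigoplus_G\mathbf H_{GG}$, so its norm is at most $2\|\mathbf H_{TT}\|_{op}$.

Let $\mathbf D$ be the diagonal indicator matrix of $T$ and $\mathbf D'$ an independent copy. Let $\boldsymbol\Pi$ be a further independent diagonal matrix with independent fair $0$–$1$ entries. Since $\mathbf H$ has zero diagonal, $\mathbf H=4E[\boldsymbol\Pi\mathbf H(\mathbf I-\boldsymbol\Pi)]$. Given $\boldsymbol\Pi$, the matrices $\mathbf D\boldsymbol\Pi$ and $(\mathbf I-\boldsymbol\Pi)\mathbf D$ are independent. Therefore
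$$E\|\mathbf H_{TT}\|_{op}\le4E\|\mathbf D'\mathbf H\mathbf D\|_{op}.$$

We use the matrix Chernoff inequality (Tropp, 2015, theorem 5.1.1). For independent positive semidefinite matrices $\mathbf R_i$ of order $d$ and norm at most $R$, it gives
$$E\Big\|\sum_i\mathbf R_i\Big\|_{op}\le2\Big\|\sum_iE\mathbf R_i\Big\|_{op}+R\log d.$$
For a fixed matrix $\mathbf F$ on $\mathcal I$ with columns $\mathbf f_j$, the choice $\mathbf R_j=D_{jj}\mathbf f_j\mathbf f_j^\top$ yields
$$E\|\mathbf F\mathbf D\|_{op}^2\le2q\|\mathbf F\|_{op}^2+4L\max_j\|\mathbf f_j\|^2.\tag{5}$$
The choice $\mathbf R_i=D'_{ii}\,\mathrm{diag}(H_{ij}^2:j\in\mathcal I)$ yields $E\max_j\sum_iD'_{ii}H_{ij}^2\le2q+4L\theta^2$. Applying (5) first with $\mathbf F=\mathbf D'\mathbf H$ and then with $\mathbf F=\mathbf H$,
$$E\|\mathbf D'\mathbf H\mathbf D\|_{op}^2\le2q(8q/\theta^2+4L)+4L(2q+4L\theta^2)\le17L^2\theta^2.$$
Hence $E\|\mathbf H_{TT}\|_{op}\le17L\theta$, and Markov's inequality gives (iii) with probability at least $0.9$. □

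*Proof of Theorem 1.* For the upper bound, if $N\ge s^{1/k}$, release $N$ raw observations and apply Lemma 1 with $j=1$. Otherwise, release $\lfloor s/k\rfloor$ alternating sums over disjoint groups of size $k$, and apply Lemma 1 with $j=k$. The nonzero leverages then equal $1/k\le\ell$. In both cases the unused columns of $\mathbf S$ are zero.

For the lower bound, put $L=\log s$ and $\delta=\{1-(k-2)\ell\}/2$. The minimality of $k$ gives $\delta\in(0,1/2)$. Choose an admissible $\omega$ with $6L/\delta\le\omega^2\le24L/\delta$, and set
$$\theta=\frac1{340L\omega^2},\qquad q=\frac{\theta^2}{20},\qquad b=5L,\qquad a=\frac{\{N+(s/\theta^2)^{1/k}\}^{-1/2}}{100\,b}.$$

Consider the two models of Lemma 2. In both, $(\mathbf X,\mathbf S)$ has the same distribution and is independent of $\mathbf y$, so we condition on it. Write $\mathbf P=\mathbf A^\top\mathbf A$, where $\mathbf A$ has orthonormal rows. Its columns satisfy $\|\mathbf A_i\|^2=\ell_i$. By (3), observing $\mathbf S^\top\mathbf y$ is equivalent to observing
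$$\mathbf A\mathbf y=\gamma\sum_i\mathbf A_i(\xi_i^\sigma-\sigma\mu)+\mathbf Z/\omega,\tag{6}$$
where $\mathbf Z$ is an independent standard normal vector. We show that the two distributions of (6) are within $1/2$ in TV.

*Step 1: very small leverages.* Let $\mathcal I=\{i:\ell_i\ge s^{-3}\}$, so that $|\mathcal I|\le s^4$. For $i\notin\mathcal I$, replace $U_i=\xi_i^\sigma-\sigma\mu$ by an independent standard normal $Z_i'$, one index at a time.

One replacement changes (6) in TV by at most the distance between $tU_i+Z$ and $tZ_i'+Z$, where $t=\gamma\omega\sqrt{\ell_i}$. The variable $U_i$ has mean zero, variance $1-\mu^2$ and bounded third absolute moment. Taylor's formula gives
$$\|\phi(\cdot-v)-\phi+v\phi'-v^2\phi''/2\|_{L^1}\le C|v|^3,$$
so this distance is at most $C(t^2\mu^2+t^3)$. The total cost is at most $C(\omega^2\mu^2s+\omega^3s^{-1/2})$.

Next remove the centring $-\sigma\mu$ for $i\in\mathcal I$. This shifts (6) by a vector of length at most $\mu\sqrt{|\mathcal I|}$. Because of the term $\mathbf Z/\omega$, it costs at most $\omega\mu\sqrt{|\mathcal I|}$ in TV. Since $\mu\le\omega s^{-6}$, all these costs tend to zero as $s\to\infty$, uniformly in $n$ and $\mathbf S$.

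*Step 2: thinning.* The density of $\xi_i^\sigma$ is the mixture
$$(1-q)\phi(u)+q\,\phi(u)\{1+\sigma a\sin(\omega u)\}.$$
Let $T\subset\mathcal I$ be the set of indices drawn from the second component. Its distribution does not depend on $\sigma$, so it suffices to bound the average over $T$ of the conditional TV. Given $T$, the normal terms in the modified vector have total covariance
$$\gamma^2(\mathbf I-\mathbf A_T\mathbf A_T^\top)+\omega^{-2}\mathbf I=\mathbf I-\gamma^2\mathbf A_T\mathbf A_T^\top.$$
The conditional distribution of that vector is therefore $\mathcal L^\sigma(\gamma\mathbf A_T)$.

*Step 3: independent blocks.* On the event of Lemma 5, define
$$\mathbf M=\gamma^2\bigoplus_G(\mathbf P_{GG}+\omega^{-2}\mathbf I).$$
Since $340L\theta=\omega^{-2}$, part (iii) gives
$$\gamma^2\mathbf A_T^\top\mathbf A_T=\gamma^2\mathbf P_{TT}\preceq\mathbf M\preceq(1-\omega^{-4})\mathbf I.$$
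By Lemma 3, we may pass to $\mathcal L^\sigma(\mathbf M^{1/2})$, which is a product over the blocks.

At most $N$ blocks contain an index with $\ell_i>\ell$. To these we apply Lemma 4 with $j=1$. In any other block, every $J$ with $|J|\le k-2$ satisfies
$$\|\mathbf M_{JJ}\|_{op}\le\mathrm{tr}(\mathbf P_{JJ})+\omega^{-2}\le(k-2)\ell+\omega^{-2}\le1-\delta.$$
Lemma 4 then applies with $j=k$, and its first term is absent for singletons. Adding over the blocks and using (i) and (ii),
$$\mathrm{KL}\{\mathcal L^+(\mathbf M^{1/2}),\mathcal L^-(\mathbf M^{1/2})\}\le64N(ab)^2+64\frac s{\theta^2}(ab)^{2k}+16s^4e^{-\delta\omega^2}\le0.02$$
for large $s$. By Pinsker's inequality, the conditional TV is at most $0.1$. Including the exceptional event of Lemma 5 and the costs of Step 1, the two distributions of (6) are within $0.2+o(1)\le1/2$.

*Step 4: the risk.* Since $\Sigma_{11}=1$, the two parameters are at distance $|z^+-z^-|$ in our loss. By the triangle inequality, the two risks of any estimator add up to at least $|z^+-z^-|(1-\mathrm{TV})$. Lemma 2 now gives $\mathcal R_n(s,\ell,N)\ge cqa/\omega$. Finally, $q\ge cL^{-4}$, $\omega\le CL^{1/2}$ and, as $k\ge3$,
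$$a\ge cL^{-5/3}(N+s^{1/k})^{-1/2}.$$
The total power of $L$ is $37/6<7$, which completes the proof. □

**Remark 1.** With no restriction on the leverages, no sketch improves on the rate $s^{-1/2}$ of subsampling. For $\mathbf A$ with $d$ orthonormal rows and i.i.d. $\xi_i$, Zamir and Feder (1993) show that the differential entropy of $\mathbf A\boldsymbol\xi$ is at least $d$ times that of $\xi_1$. For centred $\xi_i$ with finite variance, this says
$$\mathrm{KL}\{\mathbf A\boldsymbol\xi,N(\mathbf 0,\mathbf I)\}\le d\,\mathrm{KL}\{\xi_1,N(0,1)\}.$$
Choose a bounded $g$ with $\int g\phi=\int ug(u)\phi(u)\,du=0$ and $\int_{-\infty}^zg\phi\ne0$. The densities $\phi$ and $\phi(1+cs^{-1/2}g)$ then give sketches within $1/2$ in TV, while their quantiles differ by order $s^{-1/2}$.

**Remark 2.** Assuming more derivatives does not improve the exponent. With the parameters in the proof, $qa\omega^r\to0$ for every fixed $r$. The densities (4) are thus analytic and eventually strongly log-concave, and each of their derivatives converges uniformly to that of $\phi$.

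**Remark 3.** The difficulty is not confined to the intercept. Suppose that a coordinate of $\mathbf x$ is a treatment indicator. Let $y$ be standard normal for controls and distributed as $Y^\sigma$ for treated units. The proof applies with $\mathcal I$ restricted to treated units, since the other responses are already normal. The same lower bound therefore holds for the quantile treatment effect.

## 3 | EXAMPLES

Theorem 1 describes the best sketch for a given leverage bound. Familiar sketches can be far worse. We first consider the Gaussian matrix, which Zhou et al. (2021) applied to the predictors.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $\mathbf S$ have i.i.d. standard normal entries, independent of the data, with $s\le(1-\alpha)n$. For $n\ge C$, every estimator based on $(\mathbf X,\mathbf S,\mathbf S^\top\mathbf y)$ satisfies*
$$\sup_{\mathcal P}E\|\boldsymbol\Sigma^{1/2}(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)\|\ge c/\sqrt{\log n}.$$

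*Proof of Theorem 2.* Take $q=\alpha/8$, $a=1/2$, $\delta=\alpha/144$ and an admissible $\omega$ with $2\log n\le\delta\omega^2\le8\log n$. Follow Steps 1 and 2 above with $\mathcal I=\{1,\ldots,n\}$. No replacements are needed, and removing the centring costs $\omega\mu\sqrt n=o(1)$. With probability tending to one, $|T|\le\alpha n/4$.

By rotational invariance, we may write $\mathbf I-\mathbf P=\boldsymbol\Gamma(\boldsymbol\Gamma^\top\boldsymbol\Gamma)^{-1}\boldsymbol\Gamma^\top$, where $\boldsymbol\Gamma$ is an $n\times(n-s)$ standard normal matrix independent of $T$. The singular values of a standard normal matrix with dimensions $d\le d'$ lie within $\sqrt d+u$ of $\sqrt{d'}$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, theorem II.13). Hence, with probability tending to one, $\|\boldsymbol\Gamma\|_{op}\le3\sqrt n$ and the submatrix of rows in $T$ has smallest singular value at least $\sqrt{\alpha n}/4$. On this event $\mathbf P_{TT}\preceq(1-\delta)\mathbf I$.

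Apply Lemma 3 with $\mathbf M=(1-\delta)\mathbf I$, and Lemma 4 to each coordinate with $b=1$ and $j=3$. The total divergence is at most $16ne^{-\delta\omega^2}\le16/n$. Step 4 gives the lower bound $cqa/\omega\ge c/\sqrt{\log n}$. □

A second example shows the role of parity. Suppose that the sketch releases $y_{2i-1}\pm y_{2i}$ for $i=1,\ldots,s$, with one fixed sign for each pair. Take $\mathcal I=\{1,\ldots,2s\}$, $q=1$, $a=1/4$ and an admissible $\omega$ with $4\log s\le\omega^2\le16\log s$. The matrix $\mathbf M=\gamma^2\mathbf P_{\mathcal I\mathcal I}$ already consists of blocks of order two, with diagonal entries at most $1/2$. Lemma 4 with $b=2$, $j=3$ and $\delta=1/2$ bounds the total divergence by $16/s$, and the centring again costs $o(1)$. The risk is therefore at least $c/\sqrt{\log s}$. Triples of the form $y_1-y_2+y_3$ have the smaller leverage $1/3$, yet they allow the rate $s^{-1/6}$ up to logarithms.

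## 4 | CONCLUSION

We have found the minimax exponent for quantile regression from a row sketch, for every fixed bound on the leverages. For a conditional mean, mixing the observations leaves the rate unchanged. For a conditional quantile, it reduces the effective sample size from $s$ to at most about $s^{1/3}$. The optimal exponent changes only when $1/\ell$ passes an odd integer.

The logarithmic factors in Theorem 1 do not match, and the result is asymptotic in $s$ for fixed $\ell$. The estimator of Lemma 1 searches a grid and is intended for fixed $p$. Sharp logarithms, the dependence on a growing dimension and an efficient algorithm in that setting remain open.
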